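\documentclass[]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\JJ}{\mathfrak{J}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\KR}{\operatorname{KR}}
\newcommand{\Tan}{\operatorname{Tan}}
\newcommand{\col}{\operatorname{col}}
\newcommand{\sh}{\operatorname{sh}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vt}{\vartheta}

\title{The Rate of Degeneracy of Canonical Polyadic Approximations\\ on Open Sets of Real Tensors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

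\begin{abstract}
When the least-squares functional of the canonical polyadic (CP) decomposition with $R$ terms has no minimizer, the Khatri-Rao product of the factors degenerates along every minimizing sequence. We study how fast this degeneration can be for a set of tensors of positive measure. For all sufficiently large $R$ and all $I,J,K\ge R$, we construct an open set of real $I\times J\times K$ tensors and an exponent $h\ge 2^{cR^2}$ with the following property. Every approximation within $\eps$ of the infimum has a normalized Khatri-Rao product with smallest singular value $O(\eps^h)$, and it has a rank-one term of norm at least a constant times $\eps^{-h}$. Both rates are attained. An exponent $2^{O(R^2)}$ suffices for every tensor, so the order $R^2$ is optimal. As a consequence we obtain lower bounds for regularized alternating least-squares that hold for every initial guess.
\end{abstract}

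\section{Introduction}

The canonical polyadic (CP) decomposition, which goes back to Hitchcock \cite{Hitch}, writes a tensor as a sum of rank-one terms. It is usually fitted to data $\T\in\R^{I\times J\times K}$ by minimizing
\begin{equation}\label{obj}
\JJ(\m A,\m B,\m C)=\frac12\Big\|\T-\sum_{r=1}^R \m a_r\circ\m b_r\circ\m c_r\Big\|_F^2 .
\end{equation}
The infimum need not be attained, and this happens on sets of positive measure; see de Silva and Lim \cite{SilLim} and, for tensors with two slices, Stegeman \cite{Steg08,Steg13}. Some rank-one terms then diverge \cite{SilLim,Krijnen}. For complex tensors and complex factors, such failures form a null set \cite{QML}.

Kindermann and Navasca \cite{KN} eliminated $\m A$ from \eqref{obj}. Their reduced functional depends only on the range of the Khatri-Rao product $\m B\odot\m C$. They proved that a minimizer exists unless this product loses rank in the limit of a minimizing sequence \cite[Proposition 3.7]{KN}. The criterion is qualitative. It leaves open how small the last singular value must be, and how large the terms must be, when $\JJ$ is within $\eps$ of its infimum.

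Quantitative results are available for tensors of border rank $R$, where the infimum is zero. Hackbusch \cite{Hack} showed that approximating a tensor of border rank two and larger rank by two terms, to distance $\delta$, requires terms of norm at least of order $\delta^{-1/2}$. Lehmkuhl and Lickteig \cite{LL} gave an exponential upper bound for the related algebraic order of approximation. Ganesh, Koiran and Oliveira \cite{GKO} obtained polynomial bounds under assumptions on the slices. One might hope that very large exponents are confined to exceptional tensors and disappear when the data are perturbed.

We show that this is not so. For large $R$ and $I,J,K\ge R$, there is an open set of real tensors on which the best conditioned $\eps$-optimal approximations satisfy
\[
\sigma_{\min}(\m B\odot\m C)\asymp\eps^{h},\qquad \|\m A\|\asymp\eps^{-h},\qquad h\ge 2^{cR^2},
\]
where $\m B$ and $\m C$ have unit columns (Theorem~\ref{main}). A standard elimination argument shows that no tensor needs an exponent above $2^{O(R^2)}$ (Proposition~\ref{upper}). Thus the best exponent in a quantitative version of the rank criterion is $2^{\Theta(R^2)}$, even if an arbitrary null set of tensors is excluded. The result is asymptotic. The absolute constant $c>0$ is small, we do not estimate the size of the open set, and the constants implied by $\asymp$ depend on the tensor.

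In Section~\ref{sec:ranges} we encode matrix equations of format $n\times n$ into the Khatri-Rao ranges of only $O(n)$ terms. In Section~\ref{sec:system} we find such equations that perform $n^2-1$ consecutive squarings, starting from a coordinate on a cusp. In Section~\ref{sec:bounds} the cusp attracts the minimizing sequences of an open set of tensors.

Several ingredients come from elsewhere. Encoding equations by incidences is the method of von Staudt and Mn\"ev \cite{Mnev}; for exact tensor rank, universality is due to Shitov \cite{Shitov}. Perturbing a linear relation among rank-one terms goes back to Bini et al.\ \cite{Bini}. Repeated squaring is the usual source of large \L ojasiewicz exponents \cite{Kollar}, and long recursions indexed by pairs occur in Pierre's work on context-free languages \cite{Pierre}. The quadratic weights that turn one matrix product into many separate products are Strassen's \cite{Strassen}.

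\section{Preliminaries}

Vectors and matrices are printed in bold, $\m e_i$ is a coordinate vector, and $\m 1$ is a vector of ones. Norms are Euclidean or Frobenius norms. We assume $I,J,K\ge R$ throughout. The column space of $\m L$ is $\col\m L$. The tangent space at $\m L$ to the manifold of matrices of the same rank is $\Tan\m L$. It consists of the sums of a matrix with columns in $\col\m L$ and a matrix with rows in the row space of $\m L$. We write $a\asymp b$ if $a=O(b)$ and $b=O(a)$.

\begin{definition}[Khatri-Rao range]
For $\m B\in\R^{J\times R}$ and $\m C\in\R^{K\times R}$, let $\KR(\m B,\m C)\subset\R^{J\times K}$ be the span of the matrices $\m b_r\m c_r^T$. Their vectorizations are the columns of $\m B\odot\m C$. Let $\sigma(\m B,\m C)$ be the $R$-th singular value of $\m B\odot\m C$ after its columns are scaled to norm one, and zero if a column vanishes.
\end{definition}

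Let $\mathbb G$ be the manifold of $R$-dimensional subspaces $U\subset\R^{J\times K}$. We use the distance $d(U,U')=\|\m P_U-\m P_{U'}\|/\sqrt2$, where $\m P_U$ is the orthogonal projector. Let $\KK\subset\mathbb G$ be the set of Khatri-Rao ranges of dimension $R$. If $\m T_1,\dots,\m T_I$ are the slices of $\T$, then the reduced functional of \cite{KN} is
\begin{equation}\label{red}
\JJ_{red}(\m B,\m C)=\min_{\m A}\JJ(\m A,\m B,\m C)=\varphi_\T(\KR(\m B,\m C)),\qquad
\varphi_\T(U)=\frac12\sum_{i=1}^I\|\m T_i-\m P_U\m T_i\|^2 .
\end{equation}
The two quantities of interest are
\begin{align*}
\mathfrak s_\T(\eps)&=\sup\{\sigma(\m B,\m C):\ \JJ_{red}(\m B,\m C)\le\inf\JJ+\eps\},\\
\mathfrak n_\T(\eps)&=\inf\{\max_r\|\m a_r\circ\m b_r\circ\m c_r\|:\ \JJ(\m A,\m B,\m C)\le\inf\JJ+\eps\}.
\end{align*}

We describe polynomial equations by sums over paths, as in algebraic branching programs.

\begin{definition}[system]
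A \emph{block} $g$ consists of two disjoint nonempty finite sets of nodes, its inputs and its outputs, and an edge from every input to every output. Each edge carries an unknown of its own. These unknowns form a matrix $\m Z_g$ whose columns are indexed by the inputs.

A \emph{network} $N$ is a set of blocks with pairwise disjoint input sets whose edges form an acyclic graph. Some inputs are declared sources. Some outputs that are not inputs in $N$ are declared sinks. The path sum from one node to another is the sum, over all paths in $N$, of the product of the unknowns on the path. The matrix of path sums from sources to sinks is the transfer matrix $\m F_N$.

A \emph{system} $\Sigma$ is a finite family of networks, which may share blocks and nodes. We write $\m z$ for the vector of all unknowns and $\m F(\m z)$ for the vector of all entries of all $\m F_N$. The size $|\Sigma|$ is the sum, over all $N$ and all $g\in N$, of the number of nodes of $g$.
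\end{definition}

Note that an $n\times n$ matrix of unknowns adds only $2n$ to the size each time it is used.

\begin{definition}[admissible sequence]
Let $\m F(\m z^0)=\m 0$ and $\m f^0\ne\m 0$. A sequence $\m z\to\m z^0$ is \emph{admissible} if $\m F(\m z)=\tau(\m f^0+o(1))$ for some sequence of numbers $\tau\neq0$.
\end{definition}

In Sections~\ref{sec:ranges} and \ref{sec:system} we suppress the index of a sequence. Assertions about a sequence are meant for all large indices, and implied constants may depend on anything except the index. The constants in $O(n)$, $O(n^2)$, $O(|\Sigma|)$ and $O(R^2)$ are absolute.

\section{The Khatri-Rao ranges near a degenerate limit}\label{sec:ranges}

Fix $\Sigma$, $\m z^0$ and $\m f^0$. We construct a space $U_0\in\mathbb G$ such that Khatri-Rao ranges can approach $U_0$ only by way of admissible sequences.

\subsection{A configuration of vectors}

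We call the entries of $\m z^0$ the base values of the unknowns, and we enlarge $\Sigma$ in three ways.
\begin{enumerate}
\item Every block $g$ receives two new outputs $\omega_g$ and $\omega'_g$. The new edges have base value $1$.
\item For every network $N$ we add a \emph{test block} $g_N$, which is not a member of $N$. Its inputs are the sources of $N$. Its outputs are the nodes $\omega_g$, $g\in N$, and a new node $\omega'_{g_N}$. The base value of its edge $\mu\to\omega_g$ is the base value of the path sum from $\mu$ to $\omega_g$ in $N$. The edges to $\omega'_{g_N}$ have base value $1$.
\item We add two \emph{reference blocks} $g$. Each is a single edge, with base value $1$, from a new node to a new node $\omega'_g$.
\end{enumerate}
Thus every block $g$ has an output $\omega'_g$ that belongs to no other block. The symbol $\m z$ continues to denote the original unknowns.

Identify the nodes with coordinates of $\R^J$, and reserve one more coordinate $*$. We check below that $J\ge R$ leaves enough room. Let $\mathcal P$ be the set of all nodes $\nu$ and all pairs $(g,\mu)$ with $\mu$ an input of $g$. Put
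\[
\m b^0_\nu=\m e_\nu,\qquad \m b^0_{(g,\mu)}=\m e_\mu-\m Z^0_g\m e_\mu ,
\]
where $\m Z_g^0$ contains the base values. For $S\subset\mathcal P$, let $\m B_S$ be the matrix with columns $\m b_i$, $i\in S$.

A \emph{constraint} is a pair $\chi=(S,S')$ of subsets of $\mathcal P$, together with a coordinate subspace $D_\chi\subset\R^J$. We use the following constraints.
\begin{itemize}
\item For every block $g$, including test and reference blocks, $S$ is the set of nodes of $g$ and $S'$ is the set of pairs $(g,\mu)$. The space $D_\chi$ omits the nodes of $g$.
\item For every network $N$, call an output of a block in $N\cup\{g_N\}$ \emph{dead} if it is not an input in $N$, not a sink of $N$, and not one of the $\omega_g$. The set $S$ consists of the dead nodes and the pairs $(g,\mu)$ with $g\in N$. The set $S'$ consists of the pairs $(g_N,\mu)$. The space $D_\chi$ omits the dead nodes and the inputs in $N$.
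\end{itemize}

\begin{lemma}\label{flat}
The vectors $\m b_i^0$ are pairwise nonparallel. For every constraint, $\m B^0_S$ has full column rank, $\R^J=\col\m B^0_S\oplus D_\chi$, and
\begin{equation}\label{eqflat}
\m b^0_i\in\col\m B^0_S\iff i\in S\cup S' .
\end{equation}
\end{lemma}

\begin{proof}
The vector $\m b^0_{(g,\mu)}$ has the entry $1$ at $\mu$, the entry $0$ at the other inputs of $g$, and the entry $-1$ at $\omega'_g$. This proves the first assertion and settles the block constraints.

Consider a network $N$. By acyclicity, the rows of $\m B_S^0$ indexed by the inputs and the dead nodes form a unit triangular matrix. This gives the rank and the direct sum. Modulo $\col\m B^0_S$, the vector $\m e_\mu$ of an input equals the vector of its path sums to the sinks and to the nodes $\omega_g$. Since $\m F_N(\m z^0)=\m 0$, the vectors of the test block lie in $\col\m B_S^0$.

If $\mu$ is an input of $g\in N$, its path sum to $\omega_g$ is $1$, because a path through a second input of $g$ would produce a cycle. Hence $\m e_\mu\notin\col\m B^0_S$. The other nodes outside $S$ give vectors in $D_\chi$. The vectors of a block $g\notin N\cup\{g_N\}$ are excluded by their entry at $\omega'_g$.
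\end{proof}

For vectors $\m b_i$ near $\m b_i^0$, let $\m\Psi$ be the matrix that sends $\m e_\nu$ to $\m b_\nu$ for every node and fixes the other coordinate vectors. The \emph{defect} $\m V_\chi$ of a constraint is determined by
\begin{equation}\label{defect}
\m B_{S'}=\m B_S\boldsymbol\alpha_\chi+\m V_\chi,\qquad \col(\m\Psi^{-1}\m V_\chi)\subset D_\chi .
\end{equation}
Both $\boldsymbol\alpha_\chi$ and $\m V_\chi$ are smooth functions of the $\m b_i$. Let $\m V$ be the family of all defects.

\begin{lemma}\label{coord}
There are smooth coordinates $(\m z,\m m,\m y)$ for the families $(\m b_i)$ near $(\m b^0_i)$, which has coordinates $(\m z^0,\m m^0,\m 0)$, such that
\begin{equation}\label{Lambda}
\m V=\Lambda(\m z,\m m,\m y)\,\big(\m F(\m z),\m y\big)
\end{equation}
for a smooth family of injective linear maps $\Lambda$. Rescaling the vectors $\m b_{(g,\mu)}$ does not change $\m z$.

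Moreover, there is a $\m y^0$ with the following properties. At the points $(\m z,\m m^0,\tau\m y^0)$, all $\m b_i$ are supported on the nodes and $*$. In $\m V^0=\Lambda(\m z^0,\m m^0,\m 0)(\m f^0,\m y^0)$, every $\m V^0_\chi$ is nonzero, has columns in $D_\chi$, and is supported on $*$ and the nodes outside the reference blocks. For a reference block, $\m V_\chi^0=\m e_*$.
\end{lemma}

\begin{proof}
Let $\m B_g$ have the columns $\m b_{(g,\mu)}$, and let $\m I_g$ have the columns $\m e_\mu$. There is a unique decomposition
\[
\m\Psi^{-1}\m B_g=(\m I_g-\m Z_g)\m\Theta_g+\m Y_g ,
\]
where $\m\Theta_g$ is near the identity and $\m Y_g$ vanishes on the nodes of $g$. The $\m b_\nu$ and the matrices $\m\Theta_g,\m Z_g,\m Y_g$ are smooth coordinates, and the defect of the block $g$ is $\m\Psi\m Y_g$.

For a network $N$, let $\m Y_N$ be the matrix of path sums from the sources to the nodes $\omega_g$, minus the corresponding rows of $\m Z_{g_N}$. We use $\m Y_N$ as a coordinate in place of these rows. Let $\m y$ consist of all $\m Y_g$ and $\m Y_N$, and let $\m m$ consist of all coordinates other than $\m z$ and $\m y$.

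If all $\m Y_g$ vanish, the reduction in the previous proof shows that the defect of $N$ is $\m\Psi(\m F_N(\m z)+\m Y_N)\m\Theta_{g_N}$. Here $\m F_N$ occupies the rows of the sinks and $\m Y_N$ those of the $\omega_g$. In general there is an additional term that is linear in the $\m Y_g$ with smooth coefficients. This is \eqref{Lambda}. The map $\Lambda$ is injective, since its value determines first the $\m Y_g$ and then the other arguments.

Finally, take $\m Y_g^0=\m e_*\m 1^T$ and $\m Y^0_N=\m 1\m 1^T$. Adding multiples of $\m e_*$ to the vectors $\m b_{(g,\mu)}$ changes only row $*$ of each defect. The remaining assertions follow.
\end{proof}

\subsection{The limit space}

The next lemma lets us create a linear relation among rank-one matrices without creating further rank-one matrices in their span.

\begin{lemma}\label{private}
Let $k\ge1$ and $q=7k+18$. There are $\m P,\m Q\in\R^{q\times(q+k)}$ with $\m P\m Q^T=\m I$, and $\m W\in\R^{q\times q}$, with the following properties. Let $\m H_1,\dots,\m H_{2q+k}$ be the matrices $\m e_j\m e_j^T$ followed by the matrices $\m p_j\m q_j^T$. Then $\m H_1,\dots,\m H_{2q+k-1},\m W$ are linearly independent. Every rank-one matrix in their span is a multiple of some $\m H_j$, and the span meets $\Tan\m H_j$ only in $\R\m H_j$, for $1\le j\le 2q+k$.
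\end{lemma}

\begin{proof}
Both projections of the manifold $\{\m P\m Q^T=\m I\}$ are open maps. By Baire's theorem, it contains a point where the entries of $\m P$ are algebraically independent over $\mathbb Q$, and so are the entries of $\m Q$. Choose the entries of $\m W$ algebraically independent over $\mathbb Q(\m P,\m Q)$. We use the fact that the entries of a $q\times q$ matrix of rank at most $r$ generate a field of transcendence degree at most $2rq$.

Let $\m Z=t\m W+\m D+\m P\m\Lambda\m Q^T$ have rank at most two, where $\m D=\operatorname{diag}(d_i)$ and $\m\Lambda=\operatorname{diag}(\lambda_j)$. If $t\ne0$, we may take $t=1$ and obtain $q^2\le4q+2q+k$, which is false. So $t=0$.

Split $\m P=[\m P_1\ \m P_2]$, $\m Q$ and $\m\Lambda$ after $q$ columns. Since $\m Q_1^T=\m P_1^{-1}(\m I-\m P_2\m Q_2^T)$, the matrix $\m D\m P_1+\m P_1\m\Lambda_1$ has rank at most $k+2$. Its entries are $(d_i+\lambda_j)p_{ij}$. Comparing transcendence degrees, we find that at most $aq$ pairs $(i,j)$ have $d_i+\lambda_j\ne0$, where $a=2k+6$.

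Some row $i$ contains at most $a$ of these pairs. Adding a multiple of the relation $\m I-\m P\m Q^T=\m 0$, we can assume that $d_i=0$. Then at most $a$ of $\lambda_1,\dots,\lambda_q$ are nonzero. Every nonzero $d_{i'}$ accounts for at least $q-a\ge q/2$ pairs, so there are at most $2a$ of them. Altogether at most $3a+k=q$ coefficients are nonzero.

Any $q$ columns of $[\m I\ \m P]$ are independent, and the same holds for $[\m I\ \m Q]$. Hence the number of nonzero coefficients equals the rank of $\m Z$. Ranks zero and one give the first two assertions. An element of the span that lies in $\Tan\m H_j$ has rank at most two, so it is a combination of at most two of the $\m H_i$. Any two $\m H_i$ with $i\neq j$ remain independent modulo $\Tan\m H_j$. This gives the last assertion.
\end{proof}

Identify $\mathcal P$ with a set of coordinates of $\R^K$, and put $\m c_i^0=\m e_i$. The matrices $\m b_i^0\m e_i^T$ are the \emph{main terms}.

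A \emph{link} $\ell$ is an unordered pair of distinct constraints, at least one of which comes from a reference block. Let $S_\ell$ and $S'_\ell$ be the unions of their index sets, and let $\m V_\ell$ be their two defects side by side. The nodes of a reference block occur in no other block. Therefore $\m B^0_{S_\ell}$ has full column rank, and \eqref{eqflat} also holds for $(S_\ell,S'_\ell)$.

Put $k_\ell=|S_\ell|$ and $q_\ell=7k_\ell+18$. Give the link $q_\ell$ new \emph{private} coordinates in $\R^J$ and as many in $\R^K$. The submatrix of a $J\times K$ matrix on these rows and columns is its \emph{$\ell$-corner}. Let $\m I_\ell$ and $\m W_\ell$ be the identity and the matrix $\m W$ of Lemma~\ref{private}, placed in this corner. The matrix
\begin{equation}\label{L0}
\m L^0_\ell=\sum_{i\in S_\ell\cup S'_\ell}\m b_i^0\m e_i^T+\m I_\ell
\end{equation}
has rank $q_\ell+k_\ell$. Its column space is spanned by $\m B^0_{S_\ell}$ and the private coordinates. The $q_\ell$ summands $\m e_j\m e_j^T$ of $\m I_\ell$ are the \emph{diagonal terms}.

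We decompose $\m L_\ell^0$ in a second way. Write $\m L^0_\ell=\m X\m Y^T$, where the first $q_\ell$ columns of $\m X$ and $\m Y$ are the private coordinate vectors and the other $k_\ell$ columns vanish on the private coordinates. Extend $\m P$ to an invertible matrix $\m G$ by $k_\ell$ rows orthogonal to the rows of $\m Q$. Then $\m G^{-T}$ extends $\m Q$. The factorization $(\m X\m G)(\m Y\m G^{-T})^T$ writes $\m L^0_\ell$ as a sum of $q_\ell+k_\ell$ rank-one \emph{auxiliary terms}, whose $\ell$-corners are the $\m p_j\m q_j^T$.

Let $\Gamma_\ell$ index the main and diagonal terms in \eqref{L0} together with these auxiliary terms. Let $\m X^0_1,\dots,\m X^0_R$ be all main, diagonal and auxiliary terms. Each constraint not coming from a reference block lies in two links, so
\[
R=|\mathcal P|+\sum_\ell(2q_\ell+k_\ell)=O(|\Sigma|).
\]
We can reach any larger $R$ by adding nodes that belong to no block. At most $R$ coordinates have been used in $\R^J$ and in $\R^K$. Define
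\begin{equation}\label{U0}
\m U_\ell=\m V_\ell^0(\m C^0_{S'_\ell})^T+\m W_\ell,\qquad U_0=\operatorname{span}\{\m X^0_r,\ \m U_\ell\}_{r,\ell}.
\end{equation}

\begin{lemma}\label{pin}
A basis of $U_0$ is obtained from $\m X_1^0,\dots,\m X_R^0$ by replacing the last auxiliary term of each link $\ell$ by $\m U_\ell$. Every rank-one matrix in $U_0$ is a multiple of some $\m X_r^0$, and $U_0\cap\Tan\m X^0_r=\R\m X^0_r$ for all $r$.
\end{lemma}

\begin{proof}
The stated family spans $U_0$, by the two decompositions of $\m L^0_\ell$. If a combination of this family has zero $\ell$-corner, then by Lemma~\ref{private} it involves neither $\m U_\ell$ nor a diagonal or auxiliary term of $\ell$. The main terms are independent, so the family is a basis.

Let $\m Z\in U_0$ have rank one. Its submatrix on the private rows of one link and the private columns of another is zero. Hence at most one corner is nonzero. If all corners vanish, then $\m Z=\sum\lambda_i\m b_i^0\m e_i^T$, and only one $\lambda_i$ is nonzero by Lemma~\ref{flat}. If the $\ell$-corner is nonzero, it equals that of a multiple $\m Z'$ of a diagonal or auxiliary term. Then $\m Z-\m Z'$ is a combination of main terms. The rank-one matrices $\m Z$ and $\m Z'$ thus share the row and the column through a nonzero entry, so they are equal.

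Now let $\m X_r^0=\m b\m c^T$ and $\m Z=\m b\m v^T+\m w\m c^T\in U_0$. If $\m X^0_r$ is a main term, all corners of $\m Z$ vanish, so $\m Z=\sum\lambda_i\m b_i^0\m e_i^T$. Every column other than that of $\m X_r^0$ is parallel to $\m b$, hence zero. Otherwise, Lemma~\ref{private} lets us subtract a multiple of $\m X^0_r$ so that all corners vanish. Then the private rows and columns of $\m Z$ vanish. The rows show that $\m v$ is parallel to $\m c$, and the columns then show that $\m Z=\m 0$.
\end{proof}

\subsection{Analysis of the nearby ranges}

Consider the manifold of rank-one matrices of norm $\|\m X_r^0\|$. By Lemma~\ref{pin}, the squared distance to $U_0$ has a nondegenerate minimum on it at $\m X_r^0$. For $U$ near $U_0$, the implicit function theorem gives a unique nearby critical point $\m X_r(U)$ of the squared distance to $U$, and this point depends smoothly on $U$. We factor it smoothly as $\m b_r\m c_r^T$ with $\|\m b_r\|$ constant. The vectors $\m b_i$ of the main terms define, by Lemma~\ref{coord}, a smooth map $\m z(U)$ with $\m z(U_0)=\m z^0$.

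By compactness, every rank-one matrix in $U$ is, after scaling, near some $\m X_r^0$. It is then a multiple of $\m X_r(U)$. So if $U=\KR(\m B,\m C)\in\KK$ is near $U_0$, the columns of $\m B\odot\m C$ are the $\m X_r(U)$, up to order and scaling.

\begin{proposition}\label{real}
The space $U_0$ and the map $\m z(U)$ have the following properties.
\begin{enumerate}
\item[(a)] If $U=\KR(\m B,\m C)\in\KK$ tends to $U_0$, then $\m z=\m z(U)$ is admissible and $\sigma(\m B,\m C)\asymp\|\m F(\m z)\|$.
\item[(b)] If an admissible sequence exists, then $U_0$ lies in the closure of $\KK$.
\item[(c)] In (a), let $\m z'\to\m z^0$ satisfy $\m F(\m z')=\lambda\m F(\m z)$ for a sequence $\lambda\ne0$. Then there are $U'\in\KK$ with $\m z(U')=\m z'$ and $d(U,U')=O(\delta)$, where $\delta=\|\m z-\m z'\|+\|\m F(\m z)\|+\|\m F(\m z')\|$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) Fix a link $\ell$ and write $S,S'$ for $S_\ell,S'_\ell$. Let $-\m E_\ell$ be the component of the last auxiliary term orthogonal to the other $\m X_r$, $r\in\Gamma_\ell$. Then $\m E_\ell\ne\m 0$, since the $\m X_r$ form a basis of $U$. We have $\m E_\ell=\sum_{r\in\Gamma_\ell}\pm w_r\m X_r$ with $w_r\to1$, where the auxiliary terms carry the minus sign. Substituting \eqref{defect} gives
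\begin{equation}\label{E}
\m E_\ell=\m L-\tilde{\m L}+\m V_\ell\hat{\m C}^T .
\end{equation}
Here $\hat{\m C}$ has the columns $w_i\m c_i$, $i\in S'$, and $\tilde{\m L}$ is the weighted sum of the auxiliary terms. The columns of $\m L$ lie in the span of $\m B_S$ and the vectors $\m b_r$ of the diagonal terms. Both $\m L$ and $\tilde{\m L}$ tend to $\m L^0_\ell$. Hence both lie in the manifold $\mathcal M$ of matrices of rank $q_\ell+k_\ell$.

Let $\m\Pi$ be the orthogonal projector onto $(\col\m L)^\perp$, and let $\m\Pi^0$ be its limit. Then $\m L_1=\m L+(\m I-\m\Pi)\m V_\ell\hat{\m C}^T$ also lies in $\mathcal M$ and tends to $\m L_\ell^0$. Put $\rho=\|\m L_1-\tilde{\m L}\|+\|\m\Pi\m V_\ell\|>0$. Every subsequence has a further subsequence along which $(\m L_1-\tilde{\m L})/\rho\to\m Z_1$ and $\m\Pi\m V_\ell/\rho\to\bar{\m V}$. Along it,
\[
\m E_\ell/\rho\to\m Z=\m Z_1+\bar{\m V}(\m C^0_{S'})^T\in U_0,\qquad \m Z_1\in\Tan\m L_\ell^0 .
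\]
The vectors $\m e_i$, $i\in S'$, are independent modulo the row space of $\m L^0_\ell$, and $\bar{\m V}=\m\Pi^0\bar{\m V}$. So $\bar{\m V}$ is determined by $\m Z$ modulo $\Tan\m L^0_\ell$. In particular $\m Z\neq\m 0$.

Every column of $\m Z$ whose index is neither in $S\cup S'$ nor private to $\ell$ lies in $\col\m L^0_\ell$. Hence the corners of the other links vanish. By \eqref{eqflat}, no main term outside $\Gamma_\ell$ occurs in $\m Z$. Thus $\m Z$ is $t\m U_\ell$ plus a combination of the $\m X_r^0$, $r\in\Gamma_\ell$. It is orthogonal to these terms, so $t\ne0$. These terms and $\m W_\ell$ lie in $\Tan\m L^0_\ell$, and therefore
\begin{equation}\label{tie}
\m\Pi\m V_\ell/\rho\to t\,\m\Pi^0\m V^0_\ell .
\end{equation}
By Lemma~\ref{coord}, $\m\Pi^0\m V_\chi^0\ne\m 0$ for both constraints $\chi\in\ell$. In particular $\m V_\chi\ne\m 0$.

We next remove the projector. Let $\bar{\m V}_\chi$ be a limit point of $\m V_\chi/\|\m V_\chi\|$. Its columns lie in $D_\chi$. For a link $\ell=\{\chi,\chi'\}$, let $O_\ell\subset D_\chi$ be spanned by the private coordinates of $\ell$ and the matrix $\m B^0_S$ of $\chi'$. By \eqref{tie}, there is a number $t_\ell$ such that $\bar{\m V}_\chi-t_\ell\m V^0_\chi$ has its columns in $\col\m L^0_\ell\cap D_\chi=O_\ell$.

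Choose two links $\ell,\ell'$ containing $\chi$. If $\chi$ is a reference constraint, let one of them join it to the other reference constraint. Then $O_\ell\cap O_{\ell'}=0$, and $\col\m V^0_\chi\not\subset O_\ell+O_{\ell'}$ by Lemma~\ref{coord}. It follows that $t_\ell=t_{\ell'}$ and $\bar{\m V}_\chi=t_\ell\m V_\chi^0$.

Consequently $\m V_\chi=\tau_\chi(\m V^0_\chi+o(1))$ with $\tau_\chi\neq0$. In \eqref{tie} we get $\tau_\chi/\rho\to t$ for both constraints of the link, so the ratio of their numbers $\tau_\chi$ tends to $1$. The links connect all constraints. Hence there is a single sequence $\tau\ne0$ with $\m V=\tau(\m V^0+o(1))$ and $\|\m E_\ell\|\asymp|\tau|$. By \eqref{Lambda},
\begin{equation}\label{Fy}
(\m F(\m z),\m y)=\tau\big((\m f^0,\m y^0)+o(1)\big),
\end{equation}
so $\m z$ is admissible.

Replace the last auxiliary term of each link by $\m E_\ell/\tau$. This gives a bounded basis $\mathcal B$ of $U$, and each of its limit points is a basis of $U_0$. The matrix with columns $\m X_r$ is the product of the matrix of $\mathcal B$, the matrix $\operatorname{diag}(1,\dots,1,\tau,\dots,\tau)$, and a bounded matrix with bounded inverse. Thus $\sigma(\m B,\m C)\asymp|\tau|$.

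(b) Given an admissible sequence, take the vectors $\m b_i$ with coordinates $(\m z,\m m^0,\tau\m y^0)$. Keep the $\m c_i^0$ and the diagonal terms, and use the weights $1$. For each link, $\m L$ is then the sum of $\m I_\ell$ and a matrix with zero private rows and columns. So $\tilde{\m L}=\m L-\tau\m W_\ell$ lies in $\mathcal M$.

The group $GL_J\times GL_K$ acts transitively on $\mathcal M$. Hence two points of $\mathcal M$ near $\m L_\ell^0$ are related by a group element whose distance to the identity is at most a constant times their distance. Apply such an element, taking $\m L^0_\ell$ to $\tilde{\m L}$, to the auxiliary terms. Then \eqref{E} gives $\m E_\ell/\tau\to\m U_\ell$. By Lemma~\ref{pin}, the span of the $R$ terms tends to $U_0$.

(c) Let $(\m z,\m m,\m y)$ be the coordinates belonging to $U$. Define new vectors $\m b'_i$ by the coordinates $(\m z',\m m,\lambda\m y)$. By \eqref{Fy}, both $\tau$ and $\lambda\tau$ are $O(\delta)$. So $\m b_i'=\m b_i+O(\delta)$, and \eqref{Lambda} gives $\m V'=\lambda(\m V+O(\delta\tau))$. Keep the $\m c_i$, the diagonal terms and all weights. For each link, the matrix $\m L$ becomes $\m L'=\m L+O(\delta)$.

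Take a smooth parametrization $\psi$ of $\mathcal M$ near $\m L_\ell^0$, and write $\m L=\psi(\m a)$, $\tilde{\m L}=\psi(\tilde{\m a})$ and $\m L'=\psi(\m a')$. By \eqref{E}, $\tilde{\m a}-\m a=O(\tau)$. Put $\tilde{\m L}'=\psi(\m a'+\lambda(\tilde{\m a}-\m a))$. The derivative of $\psi$ varies by $O(\delta)$ between these four points, so
\[
\tilde{\m L}'=\tilde{\m L}+O(\delta),\qquad \m L'-\tilde{\m L}'=\lambda\big(\m L-\tilde{\m L}+O(\delta\tau)\big).
\]
As in (b), move the auxiliary terms by $O(\delta)$ so that their weighted sum is $\tilde{\m L}'$. Then $\m E'_\ell/(\lambda\tau)=\m E_\ell/\tau+O(\delta)$. The span $U'$ of the new terms thus has a basis within $O(\delta)$ of $\mathcal B$. Finally, the vectors $\m b_\nu$ are unchanged and normalizing the other vectors does not affect $\m z'$. Hence $\m z(U')=\m z'$.
\end{proof}

\section{A small system with many squarings}\label{sec:system}

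\subsection{The equations}

Let $n\ge2$. Matrix indices run from $0$ to $n-1$, and we also write $x_t$ for the entry $x_{ik}$ with $t=ni+k$. For a scalar $\vt$ define
\[
(\m X\star\m Y)_{ik}=\sum_{w\in\{0,n\}}\sum_{j=0}^{n-1}\vt^{(j+w-i-k)^2}x_{ij}y_{jk},\qquad
(\sh\m X)_t=x_{t-1},\quad(\sh\m X)_0=0 .
\]
At $\vt=0$ we have $(\m X\star\m Y)_{ik}=x_{ij}y_{jk}$ with $j=(i+k)\bmod n$. Let $\m D$ be the shift matrix with $(\m X\m D)_{ik}=x_{i,k-1}$ and $(\m X\m D)_{i0}=0$. For a constant $\beta\neq0$, consider the equations
\begin{gather}
\m O=\m O\m D+\m 1\m e_0^T,\label{e1}\\
\m P\star\m O=\m X,\qquad \m O\star\m Q=\m X,\label{e2}\\
\m X=\sh(\m P\star\m Q)+\xi\m e_0\m e_0^T,\qquad x_{n^2-1}=\vt,\label{e3}\\
\m S=\beta\sh\m S+\m X,\qquad s_{n^2-1}=u,\label{e4}\\
\eta^2=\xi^3.\label{e5}
\end{gather}
The first says that $\m O=\m 1\m 1^T$. To leading order in $\vt$, equations \eqref{e2} and \eqref{e3} then give $x_0=\xi$ and $x_{t+1}=x_t^2$. Equations \eqref{e4} will exclude solutions with large $\m X$, and \eqref{e5} will make $\xi$ positive.

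To express these equations by ordinary matrix products, put $\m X^\sharp=(\vt^{2n^2-2ik}x_{ik})$ and $\m\Delta_w=\operatorname{diag}(\vt^{(j+w)^2})$. The identity
\[
(j+w-i-k)^2-2ik=(i-w)^2-2ij+(j+w)^2-2jk+(k-w)^2-2w^2
\]
gives
\begin{equation}\label{sharp}
(\m X\star\m Y)^\sharp=\sum_{w\in\{0,n\}}\vt^{-2n^2-2w^2}\m\Delta_{-w}\m X^\sharp\m\Delta_w\m Y^\sharp\m\Delta_{-w}.
\end{equation}
Also $(\m X\m D)^\sharp=\operatorname{diag}(\vt^{-2i})\m X^\sharp\m D$, and
\begin{equation}\label{sharp2}
(\sh\m X)^\sharp=(\m X\m D)^\sharp+\m D^T\operatorname{diag}(\vt^{2i(n-1)})\m X^\sharp\m e_{n-1}\m e_0^T .
\end{equation}

\subsection{The equations as a system}

A \emph{variable} is a block of format $1\times1$ or $n\times n$ whose nodes belong to no other variable. A \emph{sparse factor} is a matrix with at most $n$ rows, $n$ columns and $n$ nonzero entries, each of them a scalar variable. Consider a linear combination of boundedly many products, each with boundedly many factors that are variables or sparse factors. Suppose that no variable occurs twice in it.

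Such an expression gives a network. Place a layer of new nodes before, between and after the factors of each product. The two outer layers are common to all products and serve as sources and sinks. For each variable, draw an edge from node $j$ of the preceding layer to its input for column $j$, and from its output for row $i$ to node $i$ of the next layer. The new edges leaving one node form a block. We call their unknowns \emph{gains}.

For suitable nonzero \emph{nominal} gains, the transfer matrix is the given expression. For general gains, the coefficient of each monomial is replaced by a product of gains. The network has size $O(n)$, and bounded size if all factors are scalars. When a variable $v$ would occur twice, we use a \emph{copy}, that is, a new variable $v'$ with the additional equation $v'=v$.

We take $\m O^\sharp,\m P^\sharp,\m Q^\sharp,\m X^\sharp,\m S^\sharp,\vt,\xi,\eta,u$ as variables. Rewrite \eqref{e1}--\eqref{e4} in terms of them by \eqref{sharp} and \eqref{sharp2}, and insert an identity factor in every product. Multiply each equation by a power of $\vt$ and distribute this power over the factors. We can arrange that every nonzero entry of a sparse factor, other than $\xi$ and $u$, is $\vt^a$ with $1\le a=O(n^2)$. Each scalar equation has then been multiplied by some $\vt^b$ with $0\le b=O(n^2)$. Let $m=O(n^2)$ be an integer that is at least $2$ and at least as large as all these exponents and those in the definition of $\sharp$.

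For each of these $O(n)$ entries we introduce a scalar variable, called a \emph{power}. We introduce two more powers $y_*,y_*'$ with exponent $m$. Every power is defined from $\vt$ and earlier powers by an equation $y=y'$ or $y=y'y''$. Only $O(n)$ intermediate powers are needed: first form $\vt^j$ for $j\le n$ and $\vt^{nj}$ for $nj\le m$, and then each further power takes one step.

The system $\Sigma_n$ consists of the networks for the differences of the two sides of all these equations, including \eqref{e5} and the equations for copies and powers. It contains one more network, for the product $y_*y_*'$, whose transfer matrix is denoted by $F_0$. There are boundedly many networks of size $O(n)$ and $O(n)$ networks of bounded size. Hence $|\Sigma_n|=O(n)$. The constant $\beta$ affects only the nominal gains.

\begin{proposition}\label{model}
Let $h=m2^{n^2}$. There are $\m z^0$ and $\m f^0$ for $\Sigma_n$, with $\xi=0$ at $\m z^0$, such that the following hold.
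\begin{enumerate}
\item[(a)] Admissible sequences exist.
\item[(b)] Every admissible sequence satisfies $\xi>0$ and $\|\m F(\m z)\|\asymp\xi^h$.
\item[(c)] Let $\m z$ be admissible and let $\xi'\to0$ be positive. Then there is an admissible sequence $\m z'$ with $\xi$-coordinate $\xi'$ such that $\m F(\m z')$ is a nonzero multiple of $\m F(\m z)$ and $\|\m z-\m z'\|=O(\xi+\xi')$.
\end{enumerate}
\end{proposition}

\begin{proof}
At $\m z^0$ all variables will be zero and all gains nonzero, so that $\m F(\m z^0)=\m 0$. The component of $\m f^0$ belonging to $F_0$ will be $1$. Then $\m z\to\m z^0$ is admissible exactly if
\begin{equation}\label{adm}
\m F(\m z)=\tau\m f,\qquad\tau=F_0(\m z)\ne0,\qquad\m f\to\m f^0 .
\end{equation}
Below, $\kappa$ denotes a factor that is bounded and bounded away from zero. It may differ at each occurrence.

\emph{1. The scaled equations.} Write each power as $y=\vt^a\hat y$, and express $\m O^\sharp,\dots,\m S^\sharp$ and their copies by the unsharpened matrices. Divide each equation in \eqref{adm} by its factor $\vt^b$, where $b\le m$. Leave aside $F_0$, equation \eqref{e5} and the copies used in \eqref{e5}. Since $\tau$ is $\vt^{2m}\hat y_*\hat y'_*$ times a product of gains, we obtain polynomial equations. They are \eqref{e1}--\eqref{e4} and the equations for the copies and the $\hat y$, with two changes. Each monomial carries a product of gains and numbers $\hat y$, and each equation has an additional term divisible by $\vt^2$.

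Regard $\xi$, $\m f$ and the gains as parameters. For $\xi=0$ and any nonzero gains there is a \emph{trivial solution}. In it, $\vt,\m X,\m P,\m Q,\m S,u$ vanish, while the $\hat y$ and the entries of $\m O$ are nonzero and determined by the gains. The Jacobian at this solution is invertible. Indeed, after the copies are eliminated, the linearized equations determine in turn the $\hat y$, then $\m O$ by \eqref{e1}, $\m X$ and $\vt$ by \eqref{e3}, $\m P$ and $\m Q$ by \eqref{e2}, and $\m S$ and $u$ by \eqref{e4}.

By the implicit function theorem, nearby parameters have a unique nearby solution, and in it $\vt,\m X,\m P,\m Q,\m S,u$ are $O(\xi)$. With $j=(i+k)\bmod n$, equations \eqref{e2} give $p_{ij}=\kappa x_{ik}+O(\vt\xi)$ and $q_{jk}=\kappa x_{ik}+O(\vt\xi)$. Then \eqref{e3} gives
\[
x_0=\kappa\xi+O(\vt\xi),\qquad x_{t+1}=\kappa x_t^2+O(\vt\xi),\qquad \vt=\kappa x_{n^2-1}+O(\vt\xi).
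\]
By induction, $x_t=\kappa\xi^{2^t}+O(\vt\xi)$. Hence
\begin{equation}\label{rate}
|\vt|\asymp|\xi|^{2^{n^2-1}},\qquad|\tau|\asymp|\vt|^{2m}\asymp|\xi|^h .
\end{equation}

\emph{2. Choice of $\m z^0$ and $\m f^0$.} Admissibility gives $\m X^\sharp\to\m 0$, which by itself does not imply $\m X\to\m 0$. We obtain the latter by a generic choice.

Call $\vt,\xi$, the powers, and $\m O^\sharp,\m P^\sharp,\m Q^\sharp,\m X^\sharp$ with their copies the \emph{core variables}. The \emph{core equations} are \eqref{e1}--\eqref{e3} and the equations for these copies and for the powers. Counting scalar entries, there is one more core variable than there are core equations. Let $\boldsymbol\gamma$ be the vector of gains in the core equations and in $F_0$. Let $\m f_c$ be the core part of $\m F/F_0$, and let $e$ be the length of $(\boldsymbol\gamma,\m f_c)$.

Let $\mathcal S$ be the set of all points
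\[
(\vt,\ \m X/\|\m X\|,\ \boldsymbol\gamma,\ \m f_c)
\]
obtained from core variables and gains with $\vt\ne0$, $F_0\ne0$ and $\m X\ne\m 0$. It is a semialgebraic image of a subset of $\R^{e+1}$, so $\dim\mathcal S\le e+1$. Every nonempty semialgebraic set satisfies $\dim(\bar{\mathcal S}\setminus\mathcal S)<\dim\mathcal S$; see \cite[Section 2.8]{BCR}. Thus $\bar{\mathcal S}\cap\{\vt=0\}$ has dimension at most $e$, and its fiber over almost every $(\boldsymbol\gamma,\m f_c)\in\R^e$ is finite. Fix such a point $(\boldsymbol\gamma^0,\m f_c^0)$ with nonzero gains. Its fiber is a finite set $\Xi$ of matrices of norm one, and it does not depend on $\beta$.

Give the remaining gains their nominal values, and set the remaining components of $\m f^0$ to zero. With these gains, with $\vt=0$ and with the $\hat y$ of the trivial solution, the scaled equations \eqref{e4} give
\[
u=l(\m X):=\sum_t\kappa_t\beta^{n^2-1-t}x_t ,
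\]
where the $\kappa_t\ne0$ do not depend on $\beta$. For each $\m X\in\Xi$ this is a nonzero polynomial in $\beta$. Choose $\beta\ne0$ so that $l$ has no zero in $\Xi$.

\emph{3. Every admissible sequence is given by Step 1.} Assume \eqref{adm}. By induction, every power satisfies $y=\kappa\vt^a+O(\tau)$. So $\tau=\kappa\vt^{2m}+o(\tau)$, which gives $\vt\ne0$ and $|\tau|\asymp\vt^{2m}$. The scaled equations therefore hold, and their additional terms tend to zero. Consequently the $\hat y$ and $\m O$ tend to their values in the trivial solution.

Equations \eqref{e4} are linear and triangular in $\m S$. They give $u=l(\m X)+o(\|\m X\|)+o(1)$. Suppose that $\|\m X\|$ is bounded away from zero on a subsequence. The limit points of $\m X/\|\m X\|$ lie in $\Xi$, so $|u|\asymp\|\m X\|$ there. This contradicts $u\to0$. Hence $\m X\to\m 0$ and $\m S\to\m 0$. Equations \eqref{e2} are linear in $\m P$ and $\m Q$, with coefficient matrices that have invertible limits. So $\m P,\m Q\to\m 0$. The sequence thus consists of the solutions found in Step 1. By \eqref{rate}, $\xi\ne0$ and $|\tau|\asymp|\xi|^h$.

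\emph{4. The cusp.} After its copies are eliminated, the part of \eqref{adm} belonging to \eqref{e5} reads
\[
\eta^2+O(\tau)\,\eta=(1+o(1))\,\xi^3 ,
\]
with coefficients that do not depend on $\eta$. Since $\tau^2=o(\xi^3)$, there is a real solution exactly if $\xi>0$, and then $\eta=O(\xi^{3/2})$. This proves (b).

Conversely, Step 1 and this equation solve \eqref{adm} for every small $\xi>0$ and all gains and $\m f$ near the chosen values. All variables of this solution are $O(\xi)$. This proves (a). For (c), keep the gains and the vector $\m f$ of $\m z$, and replace $\xi$ by $\xi'$.
\end{proof}

\section{Bounds on the rate of degeneracy}\label{sec:bounds}

We begin with the upper bound. It is a real counterpart of the bound in \cite{LL}, and the method is standard.

\begin{proposition}\label{upper}
There is a $D=2^{O(R^2)}$ such that every $\T\in\R^{I\times J\times K}$ with $I,J,K\ge R$ satisfies $\mathfrak n_\T(\eps)=O(\eps^{-D})$ and $1/\mathfrak s_\T(\eps)=O(\eps^{-D})$ as $\eps\to0$, with constants depending on $\T$.
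\end{proposition}

\begin{proof}
Let $\T_*$ be a nearest point to $\T$ in the closure of the tensors of rank at most $R$. It lies in a tensor product of three subspaces of dimension $R$. By projecting and then perturbing factors, we see that $\T_*$ is a limit of sums of $R$ terms with factors in these subspaces and with $\m B\odot\m C$ of full rank.

Consider the set of pairs $(\delta,t)$ for which there are such factors and a matrix $\m Y\in\R^{R\times R}$ with
\begin{gather*}
\Big\|\T_*-\sum_r\m a_r\circ\m b_r\circ\m c_r\Big\|^2\le\delta^2,\qquad(\m B\odot\m C)^T(\m B\odot\m C)\m Y=\m I,\\
\|\m A\|^2+\|\m B\|^2+\|\m C\|^2+\|\m Y\|^2\le t.
\end{gather*}
Eliminating one block of $k$ real quantifiers from a formula of degree $d$ gives a quantifier-free formula of degree $d^{O(k)}$ \cite[Theorem 14.16]{BPR}. Here $k=4R^2$ and $d=6$. So the set is described by finitely many nonzero polynomials in $(\delta,t)$ of degree at most $D_1=2^{O(R^2)}$.

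For $\delta>0$, let $t(\delta)$ be the least feasible $t$. One of the polynomials vanishes at the boundary point $(\delta,t(\delta))$. For small $\delta$, its leading coefficient in $t$ has modulus at least a constant times $\delta^{D_1}$. Cauchy's bound for roots gives $t(\delta)=O(\delta^{-D_1})$. The corresponding factors satisfy $\JJ\le\inf\JJ+O(\delta)$. Their terms have norm at most $t^{3/2}$, and $\sigma(\m B,\m C)\ge t^{-5/4}$.
\end{proof}

The main result shows that this bound has the right form even on an open set.

\begin{theorem}\label{main}
There are absolute constants $c>0$ and $R_0$ with the following property. For $R\ge R_0$ and $I,J,K\ge R$, there are an integer $h\ge2^{cR^2}$ and a nonempty open set $\Omega\subset\R^{I\times J\times K}$ such that, for every $\T\in\Omega$, the functional \eqref{obj} has no real minimizer and
\[
\mathfrak s_\T(\eps)\asymp\eps^h,\qquad\mathfrak n_\T(\eps)\asymp\eps^{-h}\qquad(\eps\to0).
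\]
\end{theorem}

\begin{proof}
Since $|\Sigma_n|=O(n)$, the construction of Section~\ref{sec:ranges} applies to $\Sigma_n$ with $n=\lfloor c_1R\rfloor$, for an absolute constant $c_1>0$. Let $h$ be as in Proposition~\ref{model}, and let $\xi(U)$ be the $\xi$-coordinate of $\m z(U)$. By Propositions~\ref{real} and \ref{model}, $U_0$ lies in the closure of $\KK$, and the following statements hold for all $U=\KR(\m B,\m C)\in\KK$ in a neighborhood of $U_0$.
\begin{enumerate}
\item[(i)] $\xi(U)>0$ and $\sigma(\m B,\m C)\asymp\xi(U)^h$.
\item[(ii)] For every small $\xi'>0$ there is a $U'\in\KK$ with $\xi(U')=\xi'$ and $d(U,U')=O(\xi(U)+\xi')$.
\end{enumerate}
The constants and the threshold for $\xi'$ are uniform, because otherwise there would be sequences $U\to U_0$ and $\xi'\to0$ contradicting the two propositions.

Taking $\xi'=\xi(U)/2$ in (ii) shows that the gradient of $\xi$ does not vanish at $U_0$. Choose coordinates $\m v$ on $\mathbb G$, centered at $U_0$ and isometric to first order there, such that $v_1$ is a positive constant multiple of $\xi$. For small $\rho>0$, let $U_1$ be the point $\m v=-\rho\m e_1$. Let the slices of $\T_0$ be an orthonormal basis of $U_1$, followed by zeros. Then $\varphi_{\T_0}(U)=\frac12d(U,U_1)^2$ on $\mathbb G$.

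Let $\Omega$ be the open ball of radius $\rho^3$ about $\T_0$. For $\T\in\Omega$, the function $\varphi_\T-\varphi_{\T_0}$ and its gradient are $O(\rho^3)$. So for $\|\m v\|\le4\rho$,
\begin{equation}\label{taylor}
\varphi_\T=\tfrac12\|\m v+\rho\m e_1\|^2+O(\rho^3),\qquad\nabla\varphi_\T=\m v+\rho\m e_1+O(\rho^2).
\end{equation}
In particular $\inf\JJ\le\varphi_\T(U_0)=\frac12\rho^2+O(\rho^3)$.

Let $U=\KR(\m B,\m C)$ satisfy $\varphi_\T(U)\le\inf\JJ+\rho^3$. A space of dimension less than $R$ has $\varphi_{\T_0}\ge\frac12$, so $U\in\KK$. Moreover $d(U,U_1)\le2\rho$, so \eqref{taylor} applies. Since $v_1>0$ by (i),
\[
\|\m v\|^2\le\|\m v+\rho\m e_1\|^2-\rho^2=O(\rho^3).
\]
Take $U'$ from (ii) with $\xi'=\xi(U)/2$. Its coordinates satisfy $v_1'=v_1/2$ and $\|\m v-\m v'\|=O(v_1)$. On the segment between $\m v$ and $\m v'$ we have $\nabla\varphi_\T=\rho\m e_1+O(\rho^{3/2})$. Fixing $\rho$ small enough, we obtain
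\begin{equation}\label{excess}
\varphi_\T(U)-\inf\JJ\ \ge\ \varphi_\T(U)-\varphi_\T(U')\ \ge\ \tfrac12\rho v_1-O(\rho^{3/2}v_1)\ \ge\ \tfrac14\rho v_1>0 .
\end{equation}
Hence there is no minimizer, and (i) gives $\mathfrak s_\T(\eps)=O(\eps^h)$.

By \eqref{excess}, $\xi\to0$ along a minimizing sequence. Apply (ii) to a late member of it, with $\xi'$ a small constant multiple of $\eps$. Since $\varphi_\T$ is Lipschitz, the resulting range is $\eps$-optimal, and it has $\sigma\asymp\eps^h$. Thus $\mathfrak s_\T(\eps)\asymp\eps^h$.

Finally, let $\m B$ and $\m C$ have unit columns. The optimal $\m A$ has norm at most $\|\T\|/\sigma(\m B,\m C)$, so $\mathfrak n_\T(\eps)=O(\eps^{-h})$. Conversely, for any $\eps$-optimal factors, $\m A(\m B\odot\m C)^T$ is within $O(\rho)$ of the unfolding of $\T_0$, whose $R$-th singular value is $1$. Hence $\|\m A\|\,\sigma(\m B,\m C)\ge\frac12$, which gives the lower bound for $\mathfrak n_\T$.
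\end{proof}

\subsection{Consequences for CP algorithms}

Theorem~\ref{main} concerns all nearly optimal factors. Its conclusion therefore cannot be avoided by a good initial guess, such as the Centroid Projection of \cite{KN}.

\begin{corollary}
Let $\T\in\Omega$.
\begin{enumerate}
\item[(a)] Any $\eps$-optimal factor matrices with rational entries contain a numerator of at least $\frac h3\log_2(1/\eps)-O(1)$ bits.
\item[(b)] Let $\boldsymbol\theta_k=(\m A^k,\m B^k,\m C^k)$ satisfy $\JJ(\boldsymbol\theta_k)-\JJ(\boldsymbol\theta_{k+1})\ge\alpha\|\boldsymbol\theta_{k+1}-\boldsymbol\theta_k\|^2$ for a fixed $\alpha>0$, with any $\boldsymbol\theta_0$. Then there is a $c'>0$ such that $\JJ(\boldsymbol\theta_k)-\inf\JJ\ge c'k^{-3/(2h)}$ for all $k\ge1$.
\end{enumerate}
\end{corollary}

\begin{proof}
Numerators of at most $L$ bits give terms of norm $O(2^{3L})$, which proves (a). In (b), the Cauchy-Schwarz inequality gives $\|\boldsymbol\theta_k-\boldsymbol\theta_0\|^2\le k\JJ(\boldsymbol\theta_0)/\alpha$. The terms of the $k$-th iterate thus have norm $O(k^{3/2})$, and Theorem~\ref{main} applies.
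\end{proof}

Part (b) covers regularized alternating least-squares \cite{NDK} whenever the regularization parameters are bounded below by a positive constant. On $\Omega$, this method needs at least a constant times $\eps^{-2h/3}$ iterations to come within $\eps$ of the infimum.

The construction also gives information about tensors for which the rank criterion holds. The next statement may be compared with the infinite expected condition numbers found in \cite{BBV}, for a different condition number and for random tensors of exact rank $R$.

\begin{corollary}
Let $R\ge R_0$, and let $\T\in\R^{R\times R\times R}$ have independent standard Gaussian entries. There is a $c_R>0$ such that, for all small $t>0$, the following event has probability at least $c_Rt^{R^3/h}$: the functional \eqref{obj} has a minimizer, and every minimizer satisfies $0<\sigma(\m B,\m C)\le t$.
\end{corollary}

\begin{proof}
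For small $\delta>0$, property (ii) gives $U\in\KK$ with $\xi(U)=\delta$ and $d(U,U_0)=O(\delta)$. Let the slices of $\T_U$ be an orthonormal basis of $U$. Let $\|\T-\T_U\|<a\delta$, where $a>0$ is a small constant. Then $\inf\JJ\le\frac12a^2\delta^2$. Every Khatri-Rao range $U'$ with $\varphi_\T(U')\le a^2\delta^2$ has dimension $R$ and satisfies $d(U,U')\le3a\delta$. For small $a$ this implies $\delta/2\le\xi(U')\le2\delta$, and so $\sigma\asymp\delta^h$ by (i).

Thus the rank does not drop along a normalized minimizing sequence. A minimizer exists, and every minimizer has $\sigma\asymp\delta^h$. The Gaussian measure of the ball is at least a constant times $\delta^{R^3}$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BPR} S.~Basu, R.~Pollack and M.-F.~Roy.
\newblock {\it Algorithms in Real Algebraic Geometry.} 2nd ed., Springer, Berlin, 2006.

\bibitem{BBV} C.~Beltr\'an, P.~Breiding and N.~Vannieuwenhoven.
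\newblock {\it The average condition number of most tensor rank decomposition problems is infinite.} arXiv:1903.05527.

\bibitem{Bini} D.~Bini, M.~Capovani, F.~Romani and G.~Lotti.
\newblock {\it $O(n^{2.7799})$ complexity for $n\times n$ approximate matrix multiplication.} Inform. Process. Lett., {\bf 8} (1979), pp.~234--235.

\bibitem{BCR} J.~Bochnak, M.~Coste and M.-F.~Roy.
\newblock {\it Real Algebraic Geometry.} Springer, Berlin, 1998.

\bibitem{SilLim} V.~de Silva and L.-H.~Lim.
\newblock {\it Tensor rank and the ill-posedness of the best low-rank approximation problem.} SIAM J. Matrix Anal. Appl., {\bf 30} (2008), pp.~1084--1127.

\bibitem{GKO} S.~Ganesh, P.~Koiran and R.~Oliveira.
\newblock {\it Polynomial bounds on degeneration order from commutativity properties of tensor slices.} arXiv:2608.10179.

\bibitem{Hack} W.~Hackbusch.
\newblock {\it Minimal divergence for border rank-2 tensor approximation.} Linear Multilinear Algebra, {\bf 70} (2022).

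\bibitem{Hitch} F.L.~Hitchcock.
\newblock {\it The expression of a tensor or a polyadic as a sum of products.} J. Math. Phys., {\bf 6} (1927), pp.~164--189.

\bibitem{KN} S.~Kindermann and C.~Navasca.
\newblock {\it Analysis and approximation of the canonical polyadic tensor decomposition.} arXiv:1109.3832.

\bibitem{Kollar} J.~Koll\'ar.
\newblock {\it An effective \L ojasiewicz inequality for real polynomials.} Period. Math. Hungar., {\bf 38} (1999), pp.~213--221.

\bibitem{Krijnen} W.P.~Krijnen, T.K.~Dijkstra and A.~Stegeman.
\newblock {\it On the non-existence of optimal solutions and the occurrence of ``degeneracy'' in the Candecomp/Parafac model.} Psychometrika, {\bf 73} (2008), pp.~431--439.

\bibitem{LL} T.~Lehmkuhl and T.~Lickteig.
\newblock {\it On the order of approximation in approximative triadic decompositions of tensors.} Theoret. Comput. Sci., {\bf 66} (1989), pp.~1--14.

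\bibitem{Mnev} N.E.~Mn\"ev.
\newblock {\it The universality theorems on the classification problem of configuration varieties and convex polytopes varieties.} Lecture Notes in Math. 1346, Springer, 1988, pp.~527--543.

\bibitem{NDK} C.~Navasca, L.~De Lathauwer and S.~Kindermann.
\newblock {\it Swamp reducing technique for tensor decomposition.} Proc. 16th European Signal Processing Conference, Lausanne, 2008.

\bibitem{Pierre} L.~Pierre.
\newblock {\it Rational indexes of generators of the cone of context-free languages.} Theoret. Comput. Sci., {\bf 95} (1992), pp.~279--305.

\bibitem{QML} Y.~Qi, M.~Micha\l ek and L.-H.~Lim.
\newblock {\it Complex best $r$-term approximations almost always exist in finite dimensions.} Appl. Comput. Harmon. Anal., {\bf 49} (2020), pp.~180--207.

\bibitem{Shitov} Y.~Shitov.
\newblock {\it How hard is the tensor rank?} arXiv:1611.01559.

\bibitem{Steg08} A.~Stegeman.
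\newblock {\it Low-rank approximation of generic $p\times q\times2$ arrays and diverging components in the Candecomp/Parafac model.} SIAM J. Matrix Anal. Appl., {\bf 30} (2008), pp.~988--1007.

\bibitem{Steg13} A.~Stegeman.
\newblock {\it On the (non)existence of best low-rank approximations of generic $I\times J\times2$ arrays.} arXiv:1309.5727.

\bibitem{Strassen} V.~Strassen.
\newblock {\it Relative bilinear complexity and matrix multiplication.} J. Reine Angew. Math., {\bf 375/376} (1987), pp.~406--443.

\end{thebibliography}
\end{document}
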